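# How Many Least Squares Steps Replace Sample Splitting in Low-rank Inference?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two least squares steps turn the nuclear norm penalized estimator of a partially observed low-rank matrix into an asymptotically normal estimator, without sample splitting. We ask how many steps are needed when nothing is known about the first stage except its accuracy. Let the matrix have fixed rank, dimensions of order $n$, and on the order of $d$ observations per row. We show that $m$ steps give valid entrywise inference for every first stage with error $\delta$ if and only if $n\delta^2=o(d^{m-2})$. Sufficiency needs only a Frobenius error bound, while necessity holds even for first stages that are accurate in every row. For first stages with the usual row-wise rate and $d$ polynomial in $n$, the required number of steps equals the diameter of the graph of observed entries. With one step fewer, coverage can tend to zero. In particular, when a constant fraction of the entries is observed, two steps can fail, while three steps work for every consistent first stage. We apply the results to average treatment effects.

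## 1 Introduction

Suppose that the outcome of unit $i\le N$ in period $t\le T$ is

$$z_{it}=M_{it}+\varepsilon_{it}=\beta_i'F_t+\varepsilon_{it},\tag{1.1}$$

and that it is recorded only when $\omega_{it}=1$. A simple route to inference on $M$ starts from a first-stage estimate $\widetilde\beta$ of the loadings. One regresses each column on $\widetilde\beta$ to estimate the factors, and then each row on the estimated factors to update the loadings. Chernozhukov et al. (2019, 2021) justify this procedure by sample splitting. Choi and Kwon (2021) show that splitting is unnecessary when $\widetilde\beta$ comes from their weighted nuclear norm penalized estimator; see also Choi et al. (2023). Their proof builds a leave-one-out copy of that particular estimator.

This leaves open whether splitting is made unnecessary by the regressions or by the first stage. The distinction matters once a researcher changes the penalty, stops the solver early, pools other outcomes, or chooses among several fits. We therefore ask how many regressions make inference valid for *every* accurate first stage, however it depends on the data.

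We give the exact answer. Let $n=N+T$, let the observation probabilities be of order $p$, and put $d=np$. For a first-stage error $\delta$ between $d^{-1/2}$ and $o(1/\sqrt{\log n})$, $m$ steps are enough if and only if

$$n\delta^2=o(d^{m-2}).\tag{1.2}$$

At the usual row-wise rate $\delta\asymp\sqrt{\log n/d}$, this reads $d^{m-1}\gg n\log n$. Now form the bipartite graph that joins $i$ and $t$ when $\omega_{it}=1$. Its diameter drops to $m$ at the same scale, $d^{m-1}\asymp n\log n$. When $d\asymp n^\alpha$, we obtain the following table.

| Sampling exponent | Steps necessary and sufficient | Diameter |
|---|---|---|
| $1/2<\alpha\le1$ | 3 | 3 |
| $1/3<\alpha\le1/2$ | 4 | 4 |
| $1/(j+1)<\alpha\le1/j$ | $j+2$ | $j+2$ |

The closest result for a general first stage is due to Chen and Li (2022), who study a two-step refinement in exponential family models. Without splitting, they bound the largest entrywise error by $p^{-1/2}\delta\log^2n$, under conditions that require $d\gg\sqrt n$. They attribute the factor $p^{-1/2}$ to first-stage errors aligned with the missing pattern, and they remove it by splitting. In model (1.1), we remove this factor without splitting for every $\alpha>0$, obtain the limiting distribution, and prove that our number of steps cannot be reduced. Their alignment remark is a one-step precursor of our lower bound.

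Other inferential results either split the sample (Xia and Yuan, 2021) or analyze a specified algorithm (Chen et al., 2019; Huang and Gu, 2026). Ma and Xia (2024) allow arbitrary entrywise accurate initial estimators at the computationally optimal sample size, but for tensors of order at least four.

Several of our tools have earlier sources. Counting the iterations needed to forget a preliminary estimator is classical in fixed dimension (Robinson, 1988). Li et al. (2016) analyze alternating least squares through a spectral gap and row truncation. We use the same devices, but compare two noisy trajectories, so that the recursion has no additive noise term. The leave-one-out argument follows Ma et al. (2020), and its cluster version follows Choi and Kwon (2021). Here it is applied only to a trajectory with a nonrandom start. Finally, the diameter enters an upper bound on the running time of noiseless rank-one completion in Gamarnik and Misra (2016). We know of no earlier sharp step count for inference.

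Section 2 defines the estimator, Section 3 states the results, Section 4 gives applications, and Section 5 concludes. The proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{2,\infty}$ for the largest row norm. Positive constants $c,C$ may change from line to line and do not depend on $n$. The phrase "with probability approaching one" is abbreviated w.p.a.1.

## 2 Model and Estimation

Let $P(\omega_{it}=1)=p_i$, and define

$$p=\max_ip_i,\qquad n=N+T,\qquad d=np,\qquad \eta=\sqrt{\log n/d}.$$

The target is the average $M_{\mathcal G}=\bar\beta_{\mathcal I}'\bar F_{\mathcal T}$ of $M_{it}$ over a nonrandom group $\mathcal G=\mathcal I\times\mathcal T$. A bar denotes an average over the indicated set. A single entry is a special case.

### 2.1 Classes of first stages

Loadings are identified only up to an invertible $K\times K$ matrix. Fix $C_0\ge1$ and let $\mathcal H=\{H:\|H\|,\|H^{-1}\|\le C_0\}$. Define

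$$\mathcal S_2(\delta)=\Big\{b:\min_{H\in\mathcal H}\|b-\beta H'\|_F\le\delta\sqrt N\Big\},\qquad \mathcal S_\infty(\delta)=\Big\{b:\min_{H\in\mathcal H}\|b-\beta H'\|_{2,\infty}\le\delta\Big\}.$$

Clearly $\mathcal S_\infty(\delta)\subset\mathcal S_2(\delta)$. A *first stage in* $\mathcal S$ is a random $N\times K$ matrix that belongs to $\mathcal S$ w.p.a.1. Its dependence on the data is unrestricted.

For example, suppose $\|\widetilde M-M\|_F\le\delta\sqrt{NT}$ w.p.a.1 and $C_0\ge\|(\beta'\beta/N)^{\pm1/2}\|$. Under Assumption 3.1 below, Wedin's theorem shows that $\sqrt N$ times the leading $K$ left singular vectors of $\widetilde M$ form a first stage in $\mathcal S_2(C\delta)$.

### 2.2 Estimation procedure

Fix an integer $m\ge2$ and a constant $\tau\ge4C_0\max_{i,t}\{\|\beta_i\|,\|F_t\|\}$. Let $[x]_\tau$ be the projection of $x$ onto the Euclidean ball of radius $\tau$.

**Algorithm 1** The $m$-step least squares estimator.

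**Step 1** Set $b_i^0=[\widetilde\beta_i]_\tau$ for every $i$.

**Step 2** For $r=1,\dots,m$, compute

$$b_t^r=\Big[\Big(\sum_j\omega_{jt}b_j^{r-1}b_j^{r-1\prime}\Big)^{-1}\sum_j\omega_{jt}b_j^{r-1}z_{jt}\Big]_\tau\quad\text{for all }t,\text{ if }r\text{ is odd},$$

$$b_i^r=\Big[\Big(\sum_s\omega_{is}b_s^{r-1}b_s^{r-1\prime}\Big)^{-1}\sum_s\omega_{is}b_s^{r-1}z_{is}\Big]_\tau\quad\text{for all }i,\text{ if }r\text{ is even}.$$

A regression with a singular Gram matrix returns zero.

**Step 3** Of the two arrays $b^{m-1}$ and $b^m$, let $\widehat\beta$ be the one indexed by units and $\widehat F$ the one indexed by periods. Set $\widehat M_{it}(\widetilde\beta)=\widehat\beta_i'\widehat F_t$.

Truncation only guards against first stages with a few very inaccurate rows. It is inactive for those used in our lower bound. Apart from truncation, $m=2$ gives the regressions of Choi and Kwon (2021). We use their variance estimator,

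$$\widehat{\mathcal V}=\widehat\sigma^2\Bigg[\frac1{|\mathcal T|^2}\sum_{t\in\mathcal T}\bar{\widehat\beta}_{\mathcal I}'\Big(\sum_j\omega_{jt}\widehat\beta_j\widehat\beta_j'\Big)^{-1}\bar{\widehat\beta}_{\mathcal I}+\frac1{|\mathcal I|^2}\sum_{i\in\mathcal I}\bar{\widehat F}_{\mathcal T}'\Big(\sum_s\omega_{is}\widehat F_s\widehat F_s'\Big)^{-1}\bar{\widehat F}_{\mathcal T}\Bigg],$$

where $\widehat\sigma^2$ is the mean squared residual over the observed entries. The test statistic is

$$\mathsf t_m(\widetilde\beta)=\widehat{\mathcal V}^{-1/2}\big(\widehat M_{\mathcal G}(\widetilde\beta)-M_{\mathcal G}\big).$$

### 2.3 Why the diameter appears

This subsection is informal. After a rotation is removed, each step shrinks the Frobenius distance between two trajectories by a factor of order $d^{-1/2}$. An initial distance $\delta\sqrt n$ therefore becomes $\delta\sqrt{n/d^{m-1}}$ in $b^{m-1}$. Condition (1.2) says that this is smaller than the standard error $d^{-1/2}$, even if all of it falls on one row.

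Such concentration is possible. The row $b_a^{m-1}$ depends only on the loadings within graph distance $m-1$ of $a$. Multiplying those loadings by $1+\delta$ rescales $b_a^{m-1}$. If they are a small fraction of all loadings, the other factor of the fitted value does not compensate. The proof uses a perturbation that also remains effective after the neighborhood covers all units.

## 3 Asymptotic Results

**Assumption 3.1** (Factors and loadings). *The rank $K$ is fixed and $N\asymp T$. The vectors $\beta_i,F_t$ are nonrandom and uniformly bounded. The eigenvalues of $\beta'\beta/N$ and $F'F/T$ are at least $c$.*

**Assumption 3.2** (Noise and missing pattern). *The $\varepsilon_{it}$ are independent, centered and uniformly sub-Gaussian, with fixed variance $\sigma^2>0$. They are independent of $\Omega=[\omega_{it}]$. Also $\min_ip_i\ge cp$ and $d\ge\log^5n$. One of the following holds.*

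*(I) The $\omega_{it}$ are independent. In this case set $\vartheta=1$.*

*(C) We have $p\ge c$. The centered columns of $\Omega$ are independent sub-Gaussian vectors with bounded parameter. The units are partitioned into clusters of size at most $\vartheta$, and $\omega_{it}$ is independent of the collection of $\omega_{jt}$ with $j$ outside the cluster of $i$.*

Design (I) allows sparse sampling. Design (C) is the dependent pattern of Choi and Kwon (2021).

**Assumption 3.3** (Group). *We have $\|\bar\beta_{\mathcal I}\|,\|\bar F_{\mathcal T}\|\ge c$. With $\ell=\min\{|\mathcal I|,|\mathcal T|\}$, we have $\ell(\vartheta+\log n)\log n=o(d)$.*

For $\ell=1$, the rate condition is automatic in design (I). In design (C) it allows $\vartheta=o(n/\log n)$, compared with roughly $o(\sqrt{n/\log n})$ in Choi and Kwon (2021).

The first result is a benchmark. If the first stage does not depend on the data, two steps suffice at every sparsity level that we allow.

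**Theorem 3.1** (Nonrandom first stage). *Suppose Assumptions 3.1–3.3 hold and $\widetilde\beta\in\mathcal S_\infty(C\eta)$ is nonrandom. Then $\mathsf t_m(\widetilde\beta)\xrightarrow{D}\mathcal N(0,1)$ for every fixed $m\ge2$.*

The next two theorems bound the effect of data dependence from above and below. Let $(\mathcal A,\mathcal B)=(\mathcal T,\mathcal I)$ for even $m$, and $(\mathcal A,\mathcal B)=(\mathcal I,\mathcal T)$ for odd $m$. Thus $\mathcal B$ lies on the side that is updated last.

**Theorem 3.2** (Arbitrary first stage). *Under Assumptions 3.1 and 3.2, there is a constant $\delta_0>0$ with the following properties.*

*(i) W.p.a.1, simultaneously for all $\delta\le\delta_0$, all $\widetilde\beta\in\mathcal S_2(\delta)$ and all groups,*

$$|\widehat M_{\mathcal G}(\widetilde\beta)-\widehat M_{\mathcal G}(\beta)|\le C\delta\sqrt{\frac n{d^{m-1}}}\Big(\frac1{\sqrt{|\mathcal A|}}+\frac1{\sqrt{d|\mathcal B|}}\Big),\tag{3.1}$$

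$$\max_{i,t}|\widehat M_{it}(\widetilde\beta)-M_{it}|\le C\Big(\eta+\delta\sqrt{n/d^{m-1}}\Big).$$

*On the same event, no truncation occurs for any $\widetilde\beta\in\mathcal S_\infty(\delta_0)$.*

*(ii) Suppose also that Assumption 3.3 holds, $\delta\le\delta_0$, and $n\delta^2=o(d^{m-2})$. Then $\mathsf t_m(\widetilde\beta)\xrightarrow{D}\mathcal N(0,1)$ for every first stage in $\mathcal S_2(\delta)$.*

When $p\ge c$, three steps require only $\delta\to0$, at any rate.

**Theorem 3.3** (Lower bound). *Suppose Assumptions 3.1–3.3 hold with design (I), and $|\mathcal A|=1$. Put $\rho=\min\{1,\sqrt{n/d^{m-1}}\}$. If $\delta_0$ is a small enough constant, then w.p.a.1 there is an $N\times K$ matrix $h$ with $\|h\|_{2,\infty}\le1$ such that*

$$\pm\big[\widehat M_{\mathcal G}(\beta\pm\delta h)-\widehat M_{\mathcal G}(\beta)\big]\ge\delta(c\rho-C\eta)\qquad\text{for all }0\le\delta\le\delta_0.$$

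The bound holds for every parameter sequence and noise law that satisfy the assumptions. Combining the two bounds gives our main result.

**Theorem 3.4** (Sharp threshold). *Suppose Assumptions 3.1–3.3 hold with design (I), $\mathcal G$ is a single entry, and $d^{-1/2}\le\delta=o(1/\sqrt{\log n})$. The following are equivalent.*

*(i) $\mathsf t_m(\widetilde\beta)\xrightarrow{D}\mathcal N(0,1)$ for every first stage in $\mathcal S_2(\delta)$.*

*(ii) $\mathsf t_m(\widetilde\beta)\xrightarrow{D}\mathcal N(0,1)$ for every first stage in $\mathcal S_\infty(\delta)$.*

*(iii) $n\delta^2=o(d^{m-2})$.*

*If $n\delta^2/d^{m-2}\to\infty$ and $d\delta^2\to\infty$, then $\mathsf t_m(\widetilde\beta)\to\infty$ in probability for some first stage in $\mathcal S_\infty(\delta)$.*

Thus a row-wise guarantee for the first stage never saves a step over a Frobenius guarantee with the same $\delta$.

**Remark 1.** The failing first stage need not use the true parameters. Start from any pilot estimator in $\mathcal S_\infty(\delta/3)$. Among all matrices within row-wise distance $2\delta/3$ of the pilot, select one that nearly maximizes $\widehat M_{\mathcal G}$. The proof uses this specification search.

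**Corollary 3.5** (Diameter). *In the setting of Theorem 3.4, let $\delta\asymp\eta$, $p\le1-c$, and $d\asymp n^\alpha$ with $0<\alpha\le1$. The least $m$ for which (i)–(iii) hold is*

$$m^*=\lfloor1/\alpha\rfloor+2,$$

*and w.p.a.1 the observation graph has diameter exactly $m^*$. For each $2\le m<m^*$, there is a first stage in $\mathcal S_\infty(\delta)$ for which the coverage of the usual confidence interval tends to zero.*

## 4 Applications

### 4.1 Treatment effects with an unrestricted first stage

Let $\Upsilon_{it}$ be a treatment indicator, and let the potential outcomes be $z_{it}^{(\iota)}=\beta_i'F_t^{(\iota)}+\varepsilon_{it}$ for $\iota\in\{0,1\}$. The observation patterns of the two arms are $\omega_{it}^{(1)}=\Upsilon_{it}$ and $\omega_{it}^{(0)}=1-\Upsilon_{it}$. The target is $M_{\mathcal G}^{(1)}-M_{\mathcal G}^{(0)}$.

The arms share their loadings, so it is natural to pool them in the first stage. With a third regression, this needs no new distribution theory.

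**Corollary 4.1.** *Suppose each arm satisfies Assumptions 3.1–3.3 with $p\ge c$. Run Algorithm 1 with $m=3$ in each arm, from any first stages in $\mathcal S_2(\delta)$ with $\delta\to0$. Then*

$$\big(\widehat{\mathcal V}^{(0)}+\widehat{\mathcal V}^{(1)}\big)^{-1/2}\Big[\big(\widehat M_{\mathcal G}^{(1)}-\widehat M_{\mathcal G}^{(0)}\big)-\big(M_{\mathcal G}^{(1)}-M_{\mathcal G}^{(0)}\big)\Big]\xrightarrow{D}\mathcal N(0,1).$$

### 4.2 Time averages and cross-sectional averages

With two steps, robustness depends on the direction of averaging.

**Corollary 4.2.** *Suppose Assumptions 3.1–3.3 hold, $p\ge c$ and $m=2$.*

*(i) For the average of one unit over all periods, $\mathsf t_2(\widetilde\beta)\xrightarrow{D}\mathcal N(0,1)$ for every first stage in $\mathcal S_2(\delta)$ with $\delta\to0$.*

*(ii) In design (I), for the average of one period over all units, $\mathsf t_2(\widetilde\beta)\to\infty$ in probability for some first stage in $\mathcal S_\infty(\eta)$.*

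## 5 Conclusion

The validity of two-step least squares without splitting relies on properties of the first stage beyond its accuracy. Additional regressions remove that reliance, and (1.2) gives their exact number. The lower bound is a worst case over first stages, so it does not conflict with results for the nuclear norm estimator. We have assumed a fixed and exact rank, comparable dimensions, and a fixed noise level. The growing sieve dimension of Choi and Kwon (2021) is not covered.

## Appendix: Proofs

### A.1 Notation and concentration

Put $k=m-1$. We call units and periods *vertices*. In a pair $uv$, the two vertices lie on opposite sides. Set $\theta_i=\beta_i$, $\theta_t=F_t$, $w_i=p_i/p$ and $w_t=1$, so that $p_{uv}:=P(\omega_{uv}=1)=pw_uw_v$. Define

$$X_{uv}=\omega_{uv}-p_{uv},\qquad E_{uv}=\omega_{uv}\varepsilon_{uv},\qquad D_v=\Big(\sum_up_{uv}\theta_u\theta_u'\Big)^{-1}.$$

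The matrix $D_v$ is nonrandom, with eigenvalues of order $1/d$.

An *array* $x$ assigns a $K$-vector to each vertex on one side. We write $\|x\|_2^2=\sum_u\|x_u\|^2$, $\|x\|_\infty=\max_u\|x_u\|$ and $(Hx)_u=Hx_u$. The symbol $\theta$ denotes the true array on the relevant side. Arrays may be complex, and a prime always means transpose without conjugation.

The *block* of a vertex is its cluster if it is a unit in design (C), and the vertex itself otherwise. For a block $\mathcal C$, obtain $(X^{\mathcal C},E^{\mathcal C})$ by setting to zero all entries incident to $\mathcal C$. If $v\in\mathcal C$, this pair is independent of $(X_{uv},E_{uv})_u$.

Call a pair $(X,E)$ *regular* if

$$\|X\|+\|E\|\le C\sqrt d,\tag{R1}$$

$$\max_v\sum_u(|X_{uv}|+|E_{uv}|)\le Cd,\tag{R2}$$

$$\max_v\Big(\Big\|\sum_uE_{uv}\theta_u\Big\|+\Big\|\sum_uX_{uv}\theta_u\theta_u'\Big\|\Big)\le Cd\eta.\tag{R3}$$

**Lemma A.1.** *For each $v$ and nonrandom numbers $|c_u|\le1$,*

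$$P\Big(\Big|\sum_uX_{uv}c_u\Big|+\Big|\sum_uE_{uv}c_u\Big|>Cd\eta\Big)\le n^{-4}.\tag{A.1}$$

*W.p.a.1, every vertex has degree at most $Cd$, and $(X,E)$ and all the pairs $(X^{\mathcal C},E^{\mathcal C})$ are regular.*

*Proof.* In design (I), the $q$th absolute moments of $X_{uv}$ and $E_{uv}$ are at most $pC^qq!$ for $q\ge2$. Bernstein's inequality gives (A.1). In design (C), $d\asymp n$ and both sums are sub-Gaussian with variance proxy $Cn$. For the sum involving $E$, condition on $\Omega$ first.

For (R1) in design (I), we use Bandeira and van Handel (2016, Corollary 3.12 and Remark 3.13), applied to the symmetric dilation. If an $N\times T$ matrix $Y$ has independent centered entries bounded by $B$, with row and column variance sums at most $s^2$, then

$$P(\|Y\|>Cs+x)\le n\exp(-x^2/(CB^2)).$$

Apply this to $X$, and to $E$ after truncating the noise at $C\sqrt{\log n}$ and recentering. W.p.a.1 the truncation changes nothing, and recentering changes the norm by $o(1)$. The resulting bound is $C(\sqrt d+\log n)\le C\sqrt d$. In design (C), $x'Xy$ and $x'Ey$ are uniformly sub-Gaussian for unit vectors $x,y$. A union bound over $1/4$-nets of the two spheres gives (R1).

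Taking $c_u=1$ in (A.1) bounds the degrees. Then $\sum_u|X_{uv}|\le Cd$ and $\sum_u|E_{uv}|\le C\sqrt d\,\|E\|$, which is (R2). Deleting rows or columns preserves (R1) and (R2). Finally, (R3) follows for all the pairs from (A.1) and a union bound over $O(n^2)$ choices of vertex, block and coordinate. ∎

### A.2 One least squares step

Sections A.2 and A.3 are deterministic. They apply to any regular pair when $n$ is large.

Let $\Phi(x)$ be the array of untruncated regression coefficients on $x$. For invertible $H$ we have $\Phi(Hx)=(H')^{-1}\Phi(x)$. To remove this rotation, define

$$R(x)=\Big(\sum_uw_ux_ux_u'\Big)^{-1}\sum_uw_ux_u\theta_u',\qquad \pi(x)=R(x)'x.$$

Also define

$$G_v(y)=\sum_u(p_{uv}+X_{uv})y_uy_u',\qquad s_v(y)=\sum_u\big[E_{uv}+X_{uv}(\theta_u-y_u)'\theta_v\big]y_u,$$

$$\Lambda(y)_v=\theta_v+G_v(y)^{-1}s_v(y).$$

If $y=\pi(x)$, then $\sum_uw_uy_u(\theta_u-y_u)'=0$. Hence

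$$\sum_u\omega_{uv}y_u(z_{uv}-y_u'\theta_v)=s_v(y),$$

that is, $\Phi(y)=\Lambda(y)$. Therefore, whenever $R(x)$ and the Gram matrix at $v$ are invertible,

$$\Phi(x)_v=R(x)\Lambda(\pi(x))_v.\tag{A.2}$$

**Lemma A.2.** *Fix constants $B>\|\theta\|_\infty$ and $B_1$. For a small enough constant $c_1$, let $\mathcal U=\{x:\|x\|_\infty\le B,\ \|x-\theta\|_2\le c_1\sqrt n\}$.*

*(a) For $x,\widetilde x\in\mathcal U$ and $q\in\{2,\infty\}$,*

$$\|R(x)-R(\widetilde x)\|\le Cn^{-1/2}\|x-\widetilde x\|_2,\qquad \|\pi(x)-\pi(\widetilde x)\|_q\le C\|x-\widetilde x\|_q.$$

*Moreover, $R(\theta)=I$.*

*(b) If $\|y-\theta\|_\infty\le c_1$, then*

$$d\max_v\|G_v(y)^{-1}-D_v\|+\|\Lambda(y)-\theta\|_\infty\le C(\eta+\|y-\theta\|_\infty).$$

*(c) If $y\in\mathcal U$ and $\|\widetilde y-\theta\|_\infty\le B_1\eta$, then*

$$\sum_v\min\{1,\|\Lambda(y)_v-\Lambda(\widetilde y)_v\|^2\}\le\frac Cd\|y-\widetilde y\|_2^2.$$

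*A term with singular $G_v(y)$ is counted as 1.*

*Proof.* (a) Divide both sums in $R$ by $n$. By Cauchy–Schwarz, each changes by at most $Cn^{-1/2}\|x-\widetilde x\|_2$. The first has a bounded inverse at $\theta$, and hence on $\mathcal U$. This proves the bound for $R$, and the bound for $\pi$ follows.

(b) By (R2) and (R3), both $\|G_v(y)-D_v^{-1}\|$ and $\|s_v(y)\|$ are at most $Cd(\eta+\|y-\theta\|_\infty)$.

(c) Put $e=\|y-\widetilde y\|_2$. Each coordinate of $s_v(y)$ is a bounded linear combination of $K+1$ sums of the form $\sum_uE_{uv}\phi_u(y_u)$ or $\sum_uX_{uv}\phi_u(y_u)$. The $\phi_u$ are polynomials of degree at most two, with bounded coefficients that do not depend on $v$. Thus (R1) gives

$$\sum_v\|s_v(y)-s_v(\widetilde y)\|^2\le Cde^2,\qquad \sum_v\|s_v(\widetilde y)\|^2\le Cdn.\tag{A.3}$$

Let $\Delta=\Lambda(\widetilde y)-\theta$. By (b) and (A.3), $\|\Delta\|_\infty\le1$ and $\|\Delta\|_2^2\le Cn/d$.

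Write $G_v(y)-G_v(\widetilde y)=P_v+Q_v$, where $P_v$ collects the terms with $p_{uv}$ and $Q_v$ those with $X_{uv}$. Cauchy–Schwarz and (R1) give

$$\max_v\|P_v\|\le Cde/\sqrt n,\qquad \sum_v\|Q_v\|^2\le Cde^2.$$

For a small constant $c_2$, at most $Ce^2/d$ vertices have $\|Q_v\|>c_2d$. Each contributes at most 1 to the sum in (c).

At every other vertex, $\|G_v(y)^{-1}\|\le C/d$, because $e/\sqrt n\le2c_1$. At these vertices,

$$\Lambda(y)_v-\Lambda(\widetilde y)_v=G_v(y)^{-1}\big[s_v(y)-s_v(\widetilde y)-(G_v(y)-G_v(\widetilde y))\Delta_v\big].\tag{A.4}$$

Their squared norms therefore sum to at most

$$\frac C{d^2}\Big(de^2+\frac{d^2e^2}n\cdot\frac nd+de^2\Big)\le\frac{Ce^2}d.\qquad∎$$

### A.3 Several steps and the proof of Theorem 3.2(i)

The *normalized path* from $x^0$ is given by $y^r=\pi(x^r)$ and $x^{r+1}=\Lambda(y^r)$. Denote the path from $x^0=\theta$ by $(x_*^r,y_*^r)$.

By Lemma A.2(a) and (b), there is a constant $\delta_1>0$ such that the path is defined and holomorphic in $x^0$ on $\|x^0-\theta\|_\infty<2\delta_1$. On this set, for $r\le m$,

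$$\|x^r-\theta\|_\infty+\|y^r-\theta\|_\infty\le C(\eta+\|x^0-\theta\|_\infty)\le1/2.\tag{A.5}$$

The minimum with 1 in Lemma A.2(c) is then inactive, so

$$\|x^r-x_*^r\|_2+\|y^r-y_*^r\|_2\le Cd^{-r/2}\|x^0-\theta\|_2.\tag{A.6}$$

Now run Algorithm 1 from $\widetilde\beta\in\mathcal S_2(\delta)$, with associated matrix $H_0\in\mathcal H$. For this run define

$$x^r=H_r^{-1}b^r,\qquad y^r=\pi(x^r),\qquad H_{r+1}=(H_r')^{-1}R(x^r).$$

We show by induction on $r\le m$ that $\|H_r\|,\|H_r^{-1}\|\le2C_0$ and

$$\|x^r-x_*^r\|_2+\|y^r-y_*^r\|_2\le C\delta\sqrt{n/d^r}.\tag{A.7}$$

Truncation is nonexpansive and fixes every $H_0\theta_u$, which gives the case $r=0$.

Suppose the claims hold up to $r$. For $j\le r$, we have $\|x^j\|_\infty\le2C_0\tau$ and $\|x^j-\theta\|_2\le C(\delta_0+\eta)\sqrt n$. For small $\delta_0$, Lemma A.2 thus applies to $x^j$ and $y^j$, and $\|R(x^j)-I\|\le C(\delta_0+\eta)$. Since $m$ is fixed, the bounds on $H_{r+1}$ and its inverse follow.

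By (A.2), $b_v^{r+1}=[H_{r+1}\Lambda(y^r)_v]_\tau$ unless $G_v(y^r)$ is singular. By (A.5) and the choice of $\tau$, truncation fixes $H_{r+1}x_{*,v}^{r+1}$. Hence

$$\|x_v^{r+1}-x_{*,v}^{r+1}\|\le C\min\{1,\|\Lambda(y^r)_v-\Lambda(y_*^r)_v\|\}.$$

Lemma A.2(c) and (a) complete the induction.

If $\widetilde\beta\in\mathcal S_\infty(\delta_0)$, choose $H_0$ from the definition of that class. Then (A.5) shows at each step that no truncation occurs. In that case the arrays $x^r,y^r$ form the normalized path from $H_0^{-1}\widetilde\beta$.

In all cases $H_k'H_{k+1}=R(x^k)$, so

$$\widehat M_{\mathcal G}(\widetilde\beta)=(\bar y^k_{\mathcal A})'\,\bar x^{k+1}_{\mathcal B}.\tag{A.8}$$

The average of an array over a set $\mathcal A$ has norm at most $|\mathcal A|^{-1/2}$ times its $\|\cdot\|_2$ norm. Both inequalities in Theorem 3.2(i) now follow from (A.5), (A.7) and (A.8). ∎

### A.4 Proofs of Theorems 3.1 and 3.2(ii)

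Consider the normalized path from a nonrandom $x^0$ with $\|x^0-\theta\|_\infty\le C\eta$. Put

$$\xi_v=G_v(\theta)^{-1}\sum_uE_{uv}\theta_u,\qquad \zeta=\eta^2+\eta\sqrt{\vartheta/d}.$$

On the event of Lemma A.1, $\|\xi\|_\infty\le C\eta$.

*Step 1: leaving out a block.* Let $\Lambda^{\mathcal C}$ and $(x^{r,\mathcal C},y^{r,\mathcal C})$ be the map and the path built from $(X^{\mathcal C},E^{\mathcal C})$, with the same $x^0$. By (A.5), all these paths stay within $C\eta$ of $\theta$ in $\|\cdot\|_\infty$. For $\|y-\theta\|_\infty\le C\eta$, we claim that

$$\|\Lambda(y)-\Lambda^{\mathcal C}(y)\|_2\le C\sqrt\vartheta\,\eta.$$

If $\mathcal C$ lies on the output side, at most $\vartheta$ rows differ, each by $O(\eta)$. If it lies on the input side, (R1) shows that the changes in $s_v(y)$ and $G_v(y)$ have squared norms summing to at most $Cd\vartheta$. The algebra of (A.4) then gives the bound $C\sqrt{\vartheta/d}$. This proves the claim.

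Combining the claim with Lemma A.2(a) and (c), induction gives

$$\|y^r-y^{r,\mathcal C}\|_2\le C\sqrt\vartheta\,\eta,\qquad r\le m.$$

*Step 2: row-wise expansion.* Let $\mathcal C$ be the block of $v$. By (A.3) and Step 1,

$$\|s_v(y^r)-s_v(y^{r,\mathcal C})\|\le C\sqrt{d\vartheta}\,\eta.$$

The difference $s_v(y^{r,\mathcal C})-s_v(\theta)$ is linear in $(X_{uv},E_{uv})_u$, with coefficients independent of those variables. Replace $y^{r,\mathcal C}$ by $\theta$ when $(X^{\mathcal C},E^{\mathcal C})$ is not regular. This preserves the independence and makes the coefficients $O(\eta)$.

Applying (A.1) conditionally, and then a union bound, shows that this difference is $O(d\eta^2)$ for all $v$ and $r$, w.p.a.1. Lemma A.2(b) now gives

$$\|x^r-\theta-\xi\|_\infty\le C\zeta,\qquad1\le r\le m.\tag{A.9}$$

Next,

$$R(x^k)-I=\Big(\sum_uw_ux_u^kx_u^{k\prime}\Big)^{-1}\sum_uw_ux_u^k(\theta_u-x_u^k)'.$$

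By (A.9), its norm is at most $C\|n^{-1}\sum_uw_u\theta_u\xi_u'\|+C\zeta$. Given $\Omega$, the $\xi_u$ on one side are independent and centered, with covariances $\sigma^2G_u(\theta)^{-1}$. These are uniformly $O(1/d)$ w.p.a.1. The first term is therefore $O_p((nd)^{-1/2})=o_p(\eta^2)$. Hence $y^k$ also satisfies (A.9), and (A.8) yields

$$\widehat M_{\mathcal G}-M_{\mathcal G}=\bar\beta_{\mathcal I}'\bar\xi_{\mathcal T}+\bar F_{\mathcal T}'\bar\xi_{\mathcal I}+O_p(\zeta).\tag{A.10}$$

*Step 3: normality.* Let $\mathcal V$ be the formula for $\widehat{\mathcal V}$ evaluated at $(\beta,F,\sigma^2)$. It is the sum of the variances, given $\Omega$, of the two leading terms in (A.10). W.p.a.1, $\mathcal V\asymp1/(d\ell)$.

Both terms are linear in the noise. Their coefficients are bounded by $C/(d|\mathcal T|)$ and $C/(d|\mathcal I|)$, respectively. They share only entries in $\mathcal G$, so their covariance is $O(d^{-2})=o(\mathcal V)$. The largest squared coefficient, divided by $\mathcal V$, is $O(1/(d\ell))$. Lyapunov's theorem therefore applies conditionally on $\Omega$. Assumption 3.3 gives $\zeta=o(\mathcal V^{1/2})$.

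*Step 4: the standard error.* For any first stage in $\mathcal S_2(\delta_0)$,

$$\|y^k-\theta\|_\infty+\|x^{k+1}-\theta\|_\infty=o_p(1)\quad\Longrightarrow\quad\widehat{\mathcal V}/\mathcal V\xrightarrow{p}1.\tag{A.11}$$

Indeed, the residuals equal $\varepsilon_{it}+o_p(1)$ uniformly, so $\widehat\sigma^2\to\sigma^2$ in probability. The quadratic forms in $\widehat{\mathcal V}$ are unchanged by invertible transformations of $\widehat\beta$ or $\widehat F$. We may thus evaluate them at $y^k$ and $x^{k+1}$ and apply Lemma A.2(b). This proves (A.11), and Theorem 3.1 follows.

For Theorem 3.2(ii), (3.1) gives, w.p.a.1,

$$\mathcal V^{-1/2}|\widehat M_{\mathcal G}(\widetilde\beta)-\widehat M_{\mathcal G}(\beta)|\le C\delta\sqrt{n/d^{m-2}}\to0.$$

The premise of (A.11) follows from (A.5) and (A.7). Now apply Theorem 3.1 with the start $\beta$. ∎

### A.5 Proof of Theorem 3.3

If $\rho\le\eta$, take $h=0$ and $C\ge c$. We may therefore assume $\rho>\eta$, which implies

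$$d^{k-1}<n/\log n.\tag{A.12}$$

Write $\mathcal A=\{a\}$. Define operators $A$ and $L$, which map arrays on either side to the other side, by their $K\times K$ blocks

$$A_{vu}=\omega_{uv}D_v(\varepsilon_{uv}I-\theta_u\theta_v'),\qquad L_{vu}=A_{vu}+p_{uv}D_v\theta_u\theta_v'.$$

Let $g^0$ equal $\bar\theta_{\mathcal B}$ at $a$ and zero elsewhere. Set

$$g_u^{j+1}=\sum_vA_{vu}'g_v^j,\qquad\gamma_u=\sum_vL_{vu}'g_v^{k-1}.$$

For every array $h$ on the units,

$$\bar\theta_{\mathcal B}'(A^{k-1}Lh)_a=\sum_u\gamma_u'h_u.\tag{A.13}$$

We first show that this linear form can be made large. We then show that it approximates the change in the estimator.

*Step 1: many $\gamma_u$ are large.* Let $\Gamma_j$ be the set of vertices at graph distance $j$ from $a$. Let $\mathcal F_j$ record $(\omega_{uv},\varepsilon_{uv})$ for all pairs with an endpoint in $\Gamma_0\cup\dots\cup\Gamma_{j-1}$. Given $\mathcal F_j$, the remaining pairs have their original independent laws. The sets $\Gamma_0,\dots,\Gamma_j$ and the array $g^j$ are $\mathcal F_j$-measurable, and $g^j$ is supported on the union of these sets.

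We claim that, for $j\le k-1$, w.p.a.1 there is an $\mathcal F_j$-measurable set $J_j\subset\Gamma_j$ with

$$|J_j|\ge cd^j,\qquad\|g_v^j\|\ge cd^{-j}\ \text{ for }v\in J_j.\tag{A.14}$$

For $j=0$, take $J_0=\{a\}$. Suppose (A.14) holds for some $j\le k-1$, and condition on $\mathcal F_j$.

Call $u$ *fresh* if it lies on the side opposite to $\Gamma_j$ and outside $\Gamma_0\cup\dots\cup\Gamma_j$. By the degree bound and (A.12), this union has size $o(n)$ w.p.a.1. So there are at least $cn$ fresh vertices, on an $\mathcal F_j$-measurable event of probability approaching one. A fresh vertex has no neighbor in $\Gamma_0\cup\dots\cup\Gamma_{j-1}$, and hence

$$g_u^{j+1}=\sum_{v\in\Gamma_j}\omega_{uv}(\varepsilon_{uv}I-\theta_v\theta_u')D_vg_v^j.$$

These vectors are conditionally independent across fresh $u$.

Put $\mu=d^{j+1}/n$. The count $\nu_u=\sum_{v\in J_j}\omega_{uv}$ has conditional mean at least $c\mu$, and its variance is at most its mean. The Paley–Zygmund inequality and the integrality of $\nu_u$ give

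$$P\big(\nu_u\ge c\max\{1,\mu\}\mid\mathcal F_j\big)\ge c\min\{1,\mu\}.$$

Condition further on $(\omega_{uv})_{v\in\Gamma_j}$. Then $g_u^{j+1}$ has the form $Y=q+\sum_v\varepsilon_{uv}q_v$ with fixed vectors $q$ and $q_v$, where $\sum_v\|q_v\|^2\ge c\nu_ud^{-2j-2}$. For any value of $q$,

$$\mathbb E\|Y\|^2=\|q\|^2+\sigma^2\sum_v\|q_v\|^2,\qquad\mathbb E\|Y\|^4\le C(\mathbb E\|Y\|^2)^2.$$

A second application of Paley–Zygmund shows that $\|Y\|^2\ge c\nu_ud^{-2j-2}$ with probability at least $c$.

Thus, given $\mathcal F_j$, each fresh $u$ independently has probability at least $c\min\{1,\mu\}$ of satisfying

$$u\in\Gamma_{j+1},\qquad\|g_u^{j+1}\|\ge cd^{-j-1}\max\{1,\mu\}^{1/2}.$$

By Chebyshev's inequality, at least $c\min\{n,d^{j+1}\}$ vertices do so w.p.a.1. This proves (A.14) for $j+1$ whenever $j+1\le k-1$.

For $j=k-1$, the difference $\gamma_u-g_u^k$ is $\mathcal F_{k-1}$-measurable. It only changes $q$, so the same argument applies to $\gamma_u$. W.p.a.1, we obtain a set $J$ of units with

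$$c\min\{n,d^k\}\le|J|\le\min\{n,d^k\},\qquad\|\gamma_u\|\ge cd^{-k}\max\{1,d^k/n\}^{1/2}\ \text{ for }u\in J.$$

Set $h_u=\gamma_u/\|\gamma_u\|$ on $J$ and $h_u=0$ elsewhere. Since $\min\{n,d^k\}=\rho^2d^k$,

$$\|h\|_\infty\le1,\qquad\|h\|_2\le\rho d^{k/2},\qquad\sum_u\gamma_u'h_u\ge c\rho.\tag{A.15}$$

*Step 2: the derivative.* The rest of the proof is deterministic, given regularity and (A.15). Consider the normalized path from $\theta+\lambda h$, and let a dot denote the derivative at $\lambda=0$. By (A.6),

$$\|\dot x^r\|_2+\|\dot y^r\|_2\le Cd^{-r/2}\|h\|_2\le Cd^{-r/2}\sqrt n.\tag{A.16}$$

The derivative of $\Lambda(y)_v$ in a direction $f$ is

$$G_v(y)^{-1}\sum_u\Big\{\big[E_{uv}+X_{uv}(\theta_u-y_u)'\theta_v\big]f_u-X_{uv}y_u\theta_v'f_u-\omega_{uv}(f_uy_u'+y_uf_u')(\Lambda(y)_v-\theta_v)\Big\}.$$

At $y=y_*^r$, this equals $(Lf)_v+O(\eta\|f\|_\infty)$, by (R2), (A.5) and Lemma A.2(b). By (R2), both $A$ and $L$ are bounded operators in $\|\cdot\|_\infty$. All array remainders below are measured in that norm.

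Write $\dot R_r$ for the derivative of $R(x^r)$, so that

$$\dot y^r=R(x_*^r)'\dot x^r+\dot R_r'x_*^r.$$

Lemma A.2(a), (A.5) and (A.16) give $R(x_*^r)=I+O(\eta)$ and $\|\dot R_r\|\le Cd^{-r/2}$. For $r=0$, we have $\dot y^0=h+\dot R_0'\theta$. By (R3),

$$\big(L(\dot R_0'\theta)\big)_v=D_v\Big[\dot R_0'\sum_uE_{uv}\theta_u-\Big(\sum_uX_{uv}\theta_u\theta_u'\Big)\dot R_0\theta_v\Big]=O(\eta).$$

Hence $\dot x^1=Lh+O(\eta)$.

For $r\ge1$, we obtain inductively that $\|\dot x^r\|_\infty\le C$ and $\dot y^r=\dot x^r+O(\eta)$. Also, by (A.16),

$$\|(L-A)\dot y^r\|_\infty\le Cn^{-1/2}\|\dot y^r\|_2\le C\eta.$$

Thus $\dot x^{r+1}=A\dot x^r+O(\eta)$, and consequently

$$\dot y^k=A^{k-1}Lh+O(\eta).\tag{A.17}$$

Define

$$\varphi(\lambda)=(y_a^k)'\bar x_{\mathcal B}^{k+1}-(y_{*,a}^k)'\bar x_{*,\mathcal B}^{k+1}.$$

In $\dot\varphi$, the term containing $\dot x^{k+1}$ is at most $Cd^{-(k+1)/2}\|h\|_2\le C\eta$ in absolute value, by (A.15) and (A.16). The other term is $\bar\theta_{\mathcal B}'\dot y_a^k+O(\eta)$. By (A.13), (A.15) and (A.17),

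$$\dot\varphi\ge c\rho-C\eta.$$

*Step 3: the nonlinear remainder.* The function $\varphi$ is holomorphic on $|\lambda|<2\delta_1$. By (A.5), (A.6) and (A.15), it is bounded there by $Cd^{-k/2}\|h\|_2\le C\rho$. Cauchy's estimates give

$$|\varphi(\lambda)-\lambda\dot\varphi|\le C\rho|\lambda|^2,\qquad|\lambda|\le\delta_1.$$

For small $\delta_0$, it follows that $\pm\varphi(\pm\delta)\ge\delta(c\rho/2-C\eta)$ for all $0\le\delta\le\delta_0$. By (A.8), this is the assertion. ∎

### A.6 Remaining proofs

*Proof of Theorem 3.4.* Theorem 3.2(ii) shows that (iii) implies (i), and (i) implies (ii) by inclusion.

For the converse, take any pilot in $\mathcal S_\infty(\delta/3)$; the nonrandom choice $\beta$ is always available. Let $\widetilde\beta$ maximize $\widehat M_{\mathcal G}$, to within $1/n$, over a countable dense subset of the ball in Remark 1. Selecting the first such point makes $\widetilde\beta$ measurable.

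W.p.a.1 the ball lies in $\mathcal S_\infty(\delta)$, and $\widehat M_{\mathcal G}$ is continuous on it by Section A.3. The ball contains $H(\theta+\delta h/(3C_0))$, where $H$ is the matrix associated with the pilot. By (A.8), the factor $H$ does not affect the fitted value. Theorem 3.3 therefore gives

$$\widehat M_{\mathcal G}(\widetilde\beta)\ge\widehat M_{\mathcal G}(\beta)+c\delta\rho-C\delta\eta-1/n.$$

By (A.5) and (A.11), $\widehat{\mathcal V}/\mathcal V\to1$ in probability. Moreover, $\mathcal V\asymp1/d$ and $\delta\eta\sqrt d=\delta\sqrt{\log n}\to0$. Hence

$$\mathsf t_m(\widetilde\beta)\ge\mathsf t_m(\beta)+c\min\Big\{\delta\sqrt d,\ \delta\sqrt{n/d^{m-2}}\Big\}-o_p(1).\tag{A.18}$$

Here $\mathsf t_m(\beta)\xrightarrow{D}\mathcal N(0,1)$ and $\delta\sqrt d\ge1$. If (iii) fails, the minimum is bounded away from zero along a subsequence, so (ii) fails. If both of its arguments diverge, so does $\mathsf t_m(\widetilde\beta)$. ∎

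*Proof of Corollary 3.5.* Condition (iii) becomes $n\log n=o(n^{\alpha(m-1)})$, which is equivalent to $m\ge m^*$. For $m<m^*$, both arguments of the minimum in (A.18) diverge.

For the diameter we use the following consequence of Bollobás and Klee (1984). Consider a random bipartite graph with sides $N\asymp T$ and independent edges of probability $q$, where $q\min\{N,T\}\ge\log^4n$. For fixed $j$, its diameter is w.p.a.1

- at most $j+1$, if $(nq)^j/(n\log n)\to\infty$;
- at least $j+2$, if $(nq)^j/(n\log n)\to0$ and $q\le1-c$.

Our graph can be coupled between two such graphs, with $q=\min_ip_i$ and $q=p$. Apply the first statement with $j=m^*-1$ and the second with $j=m^*-2$. ∎

*Proof of Corollary 4.1.* In each arm $d\asymp n$, so $n\delta^2=o(d)$. The bounds of Theorem 3.2(i) hold simultaneously over all starts, including those that depend on the other arm. By Section A.4, the error in each arm equals the leading terms of (A.10), up to $o_p(\mathcal V^{1/2})$. Given the treatment indicators, these terms involve disjoint sets of noise variables in the two arms. Their variances add, and Steps 3 and 4 of Section A.4 apply to their difference. ∎

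*Proof of Corollary 4.2.* In (i), $|\mathcal A|=T$ and $|\mathcal B|=1$. The right side of (3.1) is $O(\delta/\sqrt n)=o(\mathcal V^{1/2})$. The premise of (A.11) follows from (A.5) and (A.7), so Theorem 3.1 with the start $\beta$ gives the result. In (ii), $|\mathcal A|=1$ and $\mathcal V\asymp1/d$. The derivation of (A.18) applies unchanged with $\delta=\eta$. ∎
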